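# LEARNABLE MULTIPLIERS UNDER GAUSSIAN GRADIENT NOISE: A BALANCE LAW AND SELF-TUNING ON CONVEX LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Learnable multipliers add no capacity to a matrix layer, yet they improve training with weight decay (WD). We analyze the joint training of matrices and multipliers under Gaussian gradient noise with any fixed nonsingular covariance, in the noise-dominated limit of small steps at fixed dimension. Matrices use AdamW, or Muon with one multiplier per matrix. Multipliers use slow projected SGD.

For smooth losses that are convex or have bounded gradient, every multiplier that avoids its clipping bounds drives a weighted norm of its bare weights to the noise-only value. For convex losses and multipliers on disjoint blocks, the long-run loss is at most the minimum of an explicit convex function of the scales. Under a doubling condition, which includes all least-squares problems, this bound is tight up to a dimension-free constant. Multipliers then compete with the actual loss of every block-by-block tuning of the norm scale, provided that shrinking those scales raises the excess loss sublinearly. In power-law regression, we determine the width exponent of a learned multiplier, which can be shallower than the μP exponent, and show that multipliers can improve the exponent of the loss.

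## 1 INTRODUCTION

A learnable multiplier writes the effective matrix of a layer as $sW$ or $\operatorname{diag}(r)W\operatorname{diag}(c)$, and trains the scales alongside the bare matrix $W$. Anonymous (2027), which we call the LRM paper, reports gains from this change in language-model pretraining with both Adam and Muon. In its account, noise and WD hold $\|W\|$ near a multiple of $\sqrt{\eta/\lambda}$, where $\eta$ is the learning rate and $\lambda$ the WD. The multipliers then supply a scale that suits the data.

The theory in that paper concerns frozen parameters and rare, one-sided gradients. Its measurements find no such asymmetry in the backbone, where it leaves the mechanism open. Three of its experiments also call for an explanation:

- Matrix norms follow a noise-only simulation most closely when gains are learned.
- Multipliers make tuning of WD and forward scales largely unnecessary, while learning-rate tuning still matters.
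- Learned scales fall with width slightly more slowly than μP prescribes.

We ask which scale a multiplier selects, and how that choice compares with tuning. With symmetric noise, the answer has three parts.

R1. The average slope of the loss along a matrix's own direction equals the gap between its noise-only and actual squared norms, in a suitable metric.

R2. A multiplier accumulates this slope, so it stops only when the gap closes.

R3. On convex losses, this feedback tunes the ratio $\sqrt{\eta/\lambda}$ of every block, with a guarantee for each individual problem.

**Our contribution.** Section 2 defines the training model. Section 3 proves R1–R2, including for nonconvex losses, and derives the learned width exponent. Section 4 proves R3. Our main result, Theorem 4.2, compares one run with learned multipliers against separate runs with arbitrary fixed scales $s$. For least squares it reads

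$$L_{\rm learned}\ \le\ 16\sum_{i\ge0}2^{-i}L(2^{-i}s)+o_P(1), \tag{1}$$

where $L$ is the time-averaged excess loss and $s/2$ lies within the clipping range. The constant does not depend on the dimension, number of blocks, curvature or noise covariance.

All results are limit theorems for the discrete algorithm of Section 2. They do not cover state-dependent noise, learning-rate decay or Adam-trained multipliers. Appendix A discusses earlier work, and Appendices B–D contain the proofs.

## 2 TRAINING MATRICES AND MULTIPLIERS UNDER NOISE

### 2.1 Setting

We collect all bare weights in $W\in\mathbb R^D$ and write $X=s\circ W$ for the effective weights, where $\circ$ is the entrywise product. The scales $s$ depend on a vector $u$ of multipliers in one of two ways.

- **Block multipliers.** The weights are partitioned into blocks, such as matrices, rows or columns, and $s_k=u_a$ on block $a$.
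- **Row–column multipliers.** Each matrix has $s_{ij}=r_ic_j$.

**Loss and noise.** The loss $f$ has a Lipschitz gradient. We assume throughout that either $\nabla f$ is bounded, or $f$ is convex and has a minimizer. With $h=\eta\lambda$, the minibatch gradient is

$$\widehat G_t=G_t+h^{-1/2}Z_t,\qquad G_t=\nabla f(X_t),\qquad Z_t\overset{\rm iid}{\sim}\mathcal N(0,\Sigma),\quad \Sigma\succ0.$$

Thus $\Sigma$ is the covariance of the noise averaged over one decay time of $1/h$ steps. We write $\sigma_k^2=\Sigma_{kk}$.

**Updates.** Matrices and multipliers are updated at every step:

$$W_{t+1}=(1-h)W_t-\sqrt h\,U_t,\qquad u_{t+1}=\operatorname{clip}_{[u_-,u_+]}(u_t-\kappa g_t). \tag{2}$$

Here $0<u_-\le u_+$, and $g_t=(\partial s/\partial u)^\top(W_t\circ\widehat G_t)$ is the multiplier gradient. The direction $U_t$ is computed from the bare gradients $s_j\circ\widehat G_j$, $j\le t$, starting from zero moments. Each matrix uses one of two rules.

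- **AdamW:** the entrywise ratio $M/\sqrt V$ of the usual moment averages, with fixed $\beta_1^2<\beta_2<1$.
- **Muon:** the polar factor of the momentum, with a fixed momentum coefficient in $[0,1)$. Such a matrix carries a single scalar multiplier.

Equation (2) has $\sqrt{\eta/\lambda}=1$. Other values reduce to this case by rescaling $W$ and $u$, which changes only the initialization, the clipping range and constant factors in $\kappa$. Both rules are scale invariant. Hence *freezing* a block's multiplier at $s_a$ is the same as training its effective weights directly, with learning rate $s_a\eta$ and WD $\lambda/s_a$.

**The limit.** We let $h\to0$, with $\kappa\asymp h^q$ and run length $T=\lceil h^{-p}\rceil$ for any fixed $p>q>1$. Everything else is fixed. The multipliers therefore move more slowly than WD acts, and have time to adapt. We write $\operatorname{avg}$ for the average over $0\le t<T$, and $o_P(1)$ for a term that tends to zero in probability.

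### 2.2 Separating signal from noise

Two matrices summarize the optimizer. Feed it the inputs $Z_t+\mu$, and take the limit of a long input history.

- $P$ is the derivative of the mean direction at $\mu=0$.
- $\Gamma$ is the sum of the autocovariances of the direction at $\mu=0$.

Lemma B.1 shows that $P$ is symmetric positive definite. For AdamW,

$$P=\operatorname{diag}(b/\sigma_k),\qquad \Gamma_{kk}=2\nu^2,$$

where $b,\nu>0$ depend only on $\beta_1,\beta_2$.

Appendix B proves that, uniformly over the run,

$$W_t=\xi_t-\Delta_t+o_P(1),\qquad \Delta_{t+1}=(1-h)\Delta_t+hPG_t. \tag{3}$$

The process $\xi_t$ is noise-only training, the Adam Brownian Motion of the LRM paper. Its limiting law is that of $\xi\sim\mathcal N(0,\Gamma/2)$.

We call a vector $s\ge0$ *admissible* if it is constant on each Muon matrix. Multiplication by $s$ then commutes with $P$, and we define

$$\langle x,y\rangle_s=\langle x,s\circ P^{-1}y\rangle,\qquad |x|_s^2=\langle x,x\rangle_s.$$

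For AdamW, $|x|_s^2=b^{-1}\sum_k s_k\sigma_kx_k^2$. Below, $\mathbb E$ applied to a function of $\xi$ integrates over $\xi$ only.

## 3 WHICH SCALES THE MULTIPLIERS SELECT

### 3.1 A balance law

Let $1_a$ indicate the weights scaled by multiplier $a$, and put $s_t^a=1_a\circ s_t$.

**Theorem 3.1 (Balance law; App. C).** *In the setting of Section 2, with learned or frozen multipliers,*

$$\operatorname{avg}\langle G_t,1_a\circ X_t\rangle=\operatorname{avg}\Big(\mathbb E|\xi|^2_{s_t^a}-|W_t|^2_{s_t^a}\Big)+o_P(1). \tag{4}$$

*On the event that multiplier $a$ is learned and never clipped, both sides are $o_P(1)$. For a block multiplier, on the same event,*

$$\operatorname{avg}|W_t|^2_{1_a}=\mathbb E|\xi|^2_{1_a}+o_P(1). \tag{5}$$

**The learning asymmetry.** The left side of (4) is the derivative of the loss with respect to the logarithm of a scale. A matrix can stay away from its noise-only norm only while this derivative stays nonzero. So a matrix alone cannot both leave that norm and have the right scale. A multiplier has no restoring force of its own, and keeps moving until the derivative vanishes. No rare gradients are needed.

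**Reading the noise-only diagnostic.** Equation (5) holds however informative the weights are. In the example of Proposition 4.3(ii), the fluctuating share of the squared norm tends to zero, and (5) still holds. Once gains are learned, agreement with a noise-only norm therefore does not show that noise dominates the matrix.

**Rows and columns.** Consider an AdamW matrix with row–column multipliers that avoid clipping with probability tending to one. Suppose that $\operatorname{avg}|s_t-\hat s|\to0$ and $\operatorname{avg}X_t\circ X_t\to Q$ in probability. Then $\hat s$ is the unique positive rank-one matrix minimizing

$$\sum_{ij}\sigma_{ij}\Big(\nu^2s_{ij}+\frac{Q_{ij}}{s_{ij}}\Big), \tag{6}$$

as we show in Appendix C. This is a matrix-balancing problem in the sense of Osborne (1960). Settled scales can thus be recovered from the effective weights and the noise levels.

### 3.2 Learned width exponents

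Consider a linear readout on $d$ features of unit variance:

$$f(X)=\tfrac12\langle X-\Theta,H(X-\Theta)\rangle,\qquad H_{kk}=1,\qquad \Sigma=H/n.$$

This is the gradient covariance of least squares at its optimum, with unit label noise and $n\ge1$ samples per decay time. Let $H_1\ge\dots\ge H_d$ be the eigenvalues of $H$, and let $\theta_k$ be the coordinates of $\Theta$ in its eigenbasis. Assume

$$H_k\asymp d\,k^{-\alpha},\qquad H_k\theta_k^2\asymp k^{-1-\ell},\qquad \alpha>1,\quad \ell>0,\quad \ell\ne\alpha. \tag{7}$$

The exponent $\ell$ describes a width scaling law, since the modes beyond $d$ would carry loss of order $d^{-\ell}$.

**Theorem 3.2 (Width exponent; App. C).** *Train this model with AdamW and one scalar multiplier. There is $\hat s>0$ such that $\operatorname{avg}|s_t-\hat s|=o_P(1)$ from every initialization, whenever $\hat s\in[u_-,u_+]$. Under (7),*

$$\hat s\ \asymp\ d^{-1}\min\{d,\,n^{1/(\alpha+\ell)}\}^{(\alpha-\ell)_+/2},$$

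*with constants independent of $d$ and $n$.*

The multiplier recovers the μP readout scale $d^{-1}$ (Yang & Hu, 2021) when $\ell>\alpha$, or when the width exceeds the number of modes that training resolves. Otherwise its slope is $-1+(\alpha-\ell)/2$, which is shallower. In that regime, added width gives access to weak features that need large weights.

## 4 EFFECT ON THE LOSS

### 4.1 An oracle inequality for convex losses

For convex $f$ and admissible $s>0$, define

$$j(s,\xi)=\min_w\Big\{f(s\circ w)+\tfrac12|w-\xi|_s^2\Big\},\qquad J(s)=\mathbb E\,j(s,\xi). \tag{8}$$

Thus $J(s)$ measures how cheaply a noise-only matrix at scale $s$ can be moved to a point of low loss. It is convex in the block scales: with $X=s\circ w$, the penalty is a sum of the jointly convex terms $|X-s_a\xi|^2_{1_a}/(2s_a)$.

**Theorem 4.1 (Oracle inequality; App. D).** *In the setting of Section 2, let $f$ be convex with a minimizer. With block multipliers, for every vector of block scales $s$ with entries in $[2u_-,2u_+]$,*

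$$\operatorname{avg}f(X_t)\le J(s)+o_P(1).$$

*With row–column multipliers, for every fixed $r$ with entries in that range,*

$$\operatorname{avg}f(X_t)\le\operatorname{avg}J(rc_t^\top)+o_P(1).$$

*The same holds with rows and columns exchanged.*

The theorem does not assume that the multipliers converge. For a simple consequence, take $w=\Theta/s$ in (8), for any $\Theta$, and optimize each block scale:

$$J^*:=\inf_{s>0}J(s)\le f(\Theta)+\sum_a|\Theta|_{1_a}\big(\mathbb E|\xi|^2_{1_a}\big)^{1/2}. \tag{9}$$

The value $J^*$ does not depend on $\eta/\lambda$. It does depend on $\eta\lambda$, through $\Sigma$. This agrees with the tuning ablation of the LRM paper, in which multipliers replace some hyperparameters but not the learning rate.

### 4.2 Comparison with tuned training

Normalize $\min f=0$. We call $f$ *$\Lambda$-doubling* if

$$f(X+Y-Y')\le\Lambda\big(f(X)+f(Y)+f(Y')\big)\qquad\text{for all }X,Y,Y'. \tag{10}$$

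Suppose that $\varphi$ is even and convex, with $\varphi(0)=0$ and $\varphi(3z)\le9\varphi(z)$. Jensen's inequality gives (10) with $\Lambda=3$ for every nonnegative combination of terms $\varphi(\langle x_i,X-\Theta\rangle)$. This covers all convex quadratics with a minimizer, as well as Huber and log-cosh losses of this form.

Well-specified softmax regression is also doubling when all conditional probabilities are at least $\pi>0$, with $\Lambda$ depending only on $\pi$. Indeed, if the logit errors have range $R$, the excess loss lies between $\frac{\pi}{4e}\min\{R,R^2\}$ and $\min\{R,R^2\}$.

Write $L_{\rm learned}=\operatorname{avg}f(X_t)$ for the run with learned multipliers. Write $L(s)$ for the same average in a separate run with multipliers frozen at $s$.

**Theorem 4.2 (Self-tuning; App. D).** *In the setting of Section 2, let $f$ be convex and $\Lambda$-doubling, with block multipliers.*

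*(i) For every vector of block scales $s$ with entries in $[2u_-,2u_+]$,*

$$L_{\rm learned}\le(1+5\Lambda)\sum_{i\ge0}2^{-i}L(2^{-i}s)+o_P(1).$$

*(ii) On the event that no multiplier is clipped from above,*

$$L_{\rm learned}\ge\frac{J^*}{1+3\Lambda}-o_P(1).$$

Suppose that $L(2^{-i}s)\le C2^{\rho i}L(s)$ for all $i$, with $\rho<1$. This says that lowering the learning rates, at a fixed decay time, raises the excess loss sublinearly. Part (i) then gives

$$L_{\rm learned}\le\frac{(1+5\Lambda)C}{1-2^{\rho-1}}\,L(s)+o_P(1).$$

The competitor may choose a different norm scale for every block, with full knowledge of the problem. Part (ii) and Theorem 4.1 show that $J^*$ determines the learned loss up to a constant, once the clipping range is wide enough and its upper end is not reached.

### 4.3 When multipliers win and when they lose

**Proposition 4.3 (App. D).** *Use AdamW on $f(X)=\frac12\sum_kH_k(X_k-\theta_k)^2$, with $\Sigma=\operatorname{diag}(H_k)/n$, one multiplier per feature, and a sufficiently wide clipping range. The following hold up to $o_P(1)$, with constants independent of $n$ and $d$.*

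*(i) Let $H_k=k^{-\alpha}$ and $H_k\theta_k^2=k^{-1-\ell}$, with $\alpha>2$, $0<\ell<1$ and $d\ge3n$. Then*

$$L_{\rm learned}\lesssim n^{-\ell/(\ell+1)},\qquad L(s)\gtrsim n^{-\ell/(\ell+\alpha/2)}\quad\text{for every common scale }s.$$

*(ii) Let $d=1$ and $H_1=\theta_1=1$. Then $L_{\rm learned}\asymp n^{-1/2}$, while some fixed scale has $L(s)\lesssim n^{-2/3}$.*

Part (i) gives a better exponent than any global choice of $\sqrt{\eta/\lambda}$. Part (ii) shows that the sum in Theorem 4.2 cannot be replaced by its first term. On an easy problem, multipliers can select too large a learning rate.

## 5 CONCLUSION AND DISCUSSION

Under symmetric noise, the noise–WD equilibrium gives multipliers a reference value. They adjust until the bare weights return to it. On convex doubling losses, this adjustment tunes the norm scale of every block in the sense of Theorem 4.2. The mechanism applies to AdamW and, with scalar multipliers, to Muon.

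Several questions remain. For nonconvex losses we prove the balance law but no loss guarantee. For row–column multipliers, each side competes only with alternatives that keep the other side's learned values. Adam on the multipliers would divide their gradients by a weight-dependent noise level, which our argument does not handle. Finally, we have not tested (5), (6) or the width exponent on language models.

## A RELATED WORK

**Theory of learned scales.** The LRM paper proves a restoring response for a scalar that multiplies fixed logits. Wang et al. (2026) prove that scale vectors accelerate gradient flow in isotropic linear regression, against a baseline with the same learning rate. Lion et al. (2026) prove stationarity rates for Muon with row gains. Hägele et al. (2026) give extensive empirical evidence for row and column gains. These results do not compare learned scales with a baseline retuned block by block.

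**Norm balance.** Kosson et al. (2024) derive the noise–WD equilibrium. Identity (4) is of the fluctuation–dissipation type studied by Yaida (2019). Its use with multipliers is related to the symmetry-induced balance laws of Kunin et al. (2021) and Ziyin et al. (2024). Noise-dominated limits of adaptive methods appear in Malladi et al. (2022), and Xie (2026) studies the linear response of Muon.

**Automatic tuning.** Treating a scale as a one-dimensional online learner is an idea of Cutkosky & Orabona (2018), developed into a tuner by Cutkosky et al. (2023). We use it together with the regret bound of Zinkevich (2003). Those methods, and that of Ivgi et al. (2023), match tuned worst-case bounds resembling (9). Theorem 4.2 compares with the loss that a retuned run actually attains on the given problem.

**Statistical analogies.** Minimizing $J$ resembles evidence maximization (MacKay, 1992), with a squared distance in place of relative entropy. Proposition 4.3(ii) parallels the undersmoothing by marginal likelihood found by Wahba (1985). Li et al. (2023) obtain group-sparse recovery from a related factorization with small initialization.

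## B SIGNAL AND NOISE ALONG THE TRAJECTORY

### B.1 The response to noise

Let $\Phi(y)$ be the optimizer direction for an input history $y=(y_0,y_1,\dots)$, listed from newest to oldest. Let $\Phi_k$ use only the newest $k$ inputs. These maps are odd and uniformly bounded. For AdamW, boundedness follows from Cauchy–Schwarz and $\beta_1^2<\beta_2$.

Choose $\beta<1$ larger than $\beta_1$, $\sqrt{\beta_2}$ and the Muon momentum. Put $\|y\|=\sum_j\beta^j|y_j|$. Let $\varrho(y)$ be the smallest of the Adam denominators and of the singular values of the Muon momenta. Then

$$|\Phi(y)-\Phi(y')|\le C\min\{1,\|y-y'\|/\varrho(y)\}. \tag{11}$$

For AdamW, this holds because $M$ and $\sqrt V$ are Lipschitz in $\|\cdot\|$ and their ratio is bounded. For Muon, the derivative of the polar factor at a full-rank matrix is at most a constant divided by its least singular value. We integrate it when $\|y-y'\|\le\varrho(y)/2$, and use boundedness otherwise.

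Suppose that the newest input is $\mathcal N(0,\Sigma)$ plus a fixed shift, and that the older inputs are fixed. Then $\mathbb P(\varrho\le\varepsilon)\le C\varepsilon$. For AdamW, use $V\ge(1-\beta_2)y_0^2$. For Muon, transpose so that the matrix is wide. A singular value below $\varepsilon$ puts some row within $C\varepsilon$ of the span of the others, and that row is conditionally a nondegenerate Gaussian. Integrating this tail bound gives

$$\mathbb E\min\{1,\delta/\varrho\}\le C\delta\log(1/\delta),\qquad 0<\delta\le\tfrac12. \tag{12}$$

Let $\psi_k(\mu)=\mathbb E\Phi_k(Z_0+\mu,\dots,Z_{k-1}+\mu)$ and $P_k=\nabla\psi_k(0)$. Let $\Gamma_k$ be the sum of the autocovariances of $\Phi_k$ along the noise sequence.

**Lemma B.1.** *The matrices $P_k$ and $\Gamma_k$ converge geometrically to limits $P$ and $\Gamma$. The matrix $P$ is symmetric positive definite and block diagonal across weight matrices, and $\Gamma\succeq P\Sigma P$. On AdamW weights they have the form stated in Section 2.2. Moreover, $|\psi_k(\mu)-P_k\mu|\le Ck|\mu|^2$.*

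*Proof.* Oddness gives $\psi_k(0)=0$. Differentiating the Gaussian density bounds the second derivative of $\psi_k$ by $Ck$, and gives

$$P_k=\mathbb E\Big[\Phi_k\,\Big(\sum_{j<k}Z_j\Big)^{\!\top}\Big]\Sigma^{-1}.$$

By (11)–(12), $\|\Phi_{k+1}-\Phi_k\|_{L^2}\le C\vartheta^k$ for some $\vartheta<1$. Since $\Phi_k$ is independent of $Z_k$, we get $|P_{k+1}-P_k|\le C\sqrt k\,\vartheta^k$.

Along the noise sequence, $\Phi_{k+1}-\Phi_k$ is centered and $k$-dependent. So for any deterministic weights $a_t$,

$$\Big\|\sum_ta_t(\Phi_{k+1}-\Phi_k)_t\Big\|_{L^2}\le C\sqrt k\,\vartheta^k\Big(\sum_ta_t^2\Big)^{1/2}. \tag{13}$$

This gives geometric convergence of $\Gamma_k$. The long-run covariance of $(\Phi_k,Z)$ has blocks $\Gamma_k$, $P_k\Sigma$ and $\Sigma$. Its Schur complement gives $\Gamma_k\succeq P_k\Sigma P_k^\top$.

An AdamW coordinate depends only on its own inputs and is scale invariant, which gives the stated form of $P$ and $\Gamma_{kk}$. For unit noise, sign symmetry removes the cross terms in $P_k$ and leaves

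$$\sum_{j<k}(1-\beta_1)\beta_1^j\,\mathbb E[Z_j^2/\sqrt V].$$

The first term is bounded below uniformly in $k$, so $b>0$. Then $2\nu^2\ge b^2>0$.

For Muon, the momentum is Gaussian and the polar factor is the gradient of the nuclear norm. Hence $P$ is a positive multiple of the Hessian of $\mu\mapsto\mathbb E\|Z+\mu\|_*$ at zero. This Hessian is positive semidefinite. A null direction would make the nuclear norm affine on almost every line in that direction, which is impossible for a norm. ∎

### B.2 The decomposition

Set $K=\lceil\log^2(1/h)\rceil$ and $N=\lceil h^{-(1+q)/2}\rceil$. We split the run into *windows* of $N$ steps, and use the following conventions.

- A quantity is *negligible* if it is $O(h^c)$ for some $c>0$. We write $\simeq$ for equality up to a negligible term.
- An event holds *with overwhelming probability* (w.o.p.) if its failure probability is smaller than every power of $h$. Polynomially many such events hold together.
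- $\mathcal F_t$ is generated by $(Z_j)_{j<t}$, with the noise extended to negative times.

The quantities $1/(Nh)$, $\kappa N$ and $N/T$ are negligible, and remain so after multiplication by $K^C$. In particular, an incomplete last window does not affect run averages.

Let $U_t^0=\Phi_K(Z_t,\dots,Z_{t-K+1})$. Let $\xi_t$ be the stationary solution of $\xi_{t+1}=(1-h)\xi_t-\sqrt h\,U_t^0$. Define $\Delta_t$ by the recursion in (3), with $\Delta_0=\xi_0-W_0$.

**Lemma B.2.** *With learned or frozen multipliers, the following hold w.o.p. for all $t\le T$ and all windows. Here $\operatorname{avg}$ denotes the average over one window.*

*(a) $|\xi_t|+|\Delta_t|+|W_t|\le CK$, and $W_t\simeq\xi_t-\Delta_t$.*

*(b) The multipliers change negligibly within a window. For each fixed bounded function $\phi$, $\operatorname{avg}\langle\widehat G_t-G_t,\phi(u_t)\circ W_t\rangle\simeq0$.*

*(c) We have*

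$$\operatorname{avg}PG\simeq\operatorname{avg}\Delta,\qquad \operatorname{avg}PG\xi^\top\simeq2\operatorname{avg}\Delta\xi^\top,\qquad \operatorname{avg}(PG\Delta^\top+\Delta G^\top P)\simeq2\operatorname{avg}\Delta\Delta^\top.$$

*(d) $\operatorname{avg}\xi_t\simeq0$ and $\operatorname{avg}\xi_t\xi_t^\top=\Gamma/2+o(1)$. If $f$ is convex with a minimizer, $\operatorname{avg}j(s,\xi_t)=J(s)+o(1)$, uniformly on each fixed compact set of positive admissible $s$.*

*Proof.* **Truncation.** When computing $X_t$ and $g_t$, first project $W_t$ onto the ball of radius $K^2$. We will show that w.o.p. this projection never acts. In the truncated process, $|G_t|\le CK^2$. Bounded directions give $|W_t|\le Ch^{-1/2}$, and hence $|W_{t+1}-W_t|\le C\sqrt h$.

W.o.p., $|Z_t|\le K$ for all $0\le t\le T$. On this event,

$$|u_{t+1}-u_t|\le h^{q-1/2}K^C,\qquad |G_{t+1}-G_t|\le\sqrt h\,K^C. \tag{14}$$

Split the sum defining $\xi_t$ into residue classes modulo $K$. Each class has independent centered terms whose squared bounds sum to $O(1/K)$. By Hoeffding's inequality, each class contributes at most one w.o.p. Thus $|\xi_t|\le K$.

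**Linear response.** The error $e_t=W_t-\xi_t+\Delta_t$ equals

$$e_t=-\sqrt h\sum_{j<t}(1-h)^{t-1-j}\big(U_j-U_j^0-\sqrt h\,PG_j\big),$$

where the sum starts at $j=0$. The first $K$ terms are negligible. For $j\ge K$, put $j'=j-K+1$ and

$$\widetilde U_j=\Phi_K(Z_j+\sqrt h\,G_{j'},\dots,Z_{j'}+\sqrt h\,G_{j'}).$$

We split the summand as

$$\big[U_j-\widetilde U_j\big]+\big[\widetilde U_j-U_j^0-\psi_K(\sqrt h\,G_{j'})\big]+\big[\psi_K(\sqrt h\,G_{j'})-\sqrt h\,PG_j\big].$$

We use Freedman's (1975) inequality. A martingale with increments bounded by $B$ and total conditional variance at most $S$ exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2S+2Bx))$. With $B=C\sqrt h$ and $S=\sqrt h\,K^C$, it is at most $h^{1/5}$ w.o.p.

For the first bracket, scale invariance lets us compute $U_j$ from the inputs $(s_i/s_j)\circ(Z_i+\sqrt h\,G_i)$. By (14), this history is within

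$$\delta=(h^{q-1/2}+h)K^C$$

of the history defining $\widetilde U_j$. The inputs older than $K$ steps contribute only $\beta^KK^C$. By (11), the bracket is at most $C\zeta_j$, where $\zeta_j=\min\{1,\delta/\varrho\}$ is evaluated on the history of $\widetilde U_j$. By (12), $\mathbb E[\zeta_j\mid\mathcal F_j]\le C\delta K$. These conditional means contribute $O(\delta Kh^{-1/2})$ to $e_t$, which is negligible because $q>1$. Freedman's inequality handles the fluctuations of $\zeta_j$.

The second bracket is bounded, is $\mathcal F_{j+1}$-measurable, and has mean zero given $\mathcal F_{j'}$. By (11)–(12), its conditional variance is at most $\sqrt h\,K^C$. It is a martingale difference along each residue class modulo $K$, so it contributes $O(Kh^{1/5})$ w.o.p.

The third bracket is $O(hK^C)$ by Lemma B.1 and (14). It contributes $O(\sqrt h\,K^C)$. Thus $e_t\simeq0$.

**Slow multipliers.** The coefficients $\phi(u_t)\circ W_t$ are predictable, and at most $K^C$ after truncation. Gaussian martingale tails bound the sum of their products with $h^{-1/2}Z_t$, over any part of a window, by $K^C\sqrt{N/h}$ w.o.p. Dividing by $N$ gives the second claim of (b).

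It also follows that sums of $\kappa g_t$ over intervals within a window are at most $\kappa NK^C$. Clipping cannot increase this bound on the movement. Indeed, a multiplier's rise is at most the sum of its unclipped increments since the start of the interval or its last clipping from below. The same argument applies to falls.

**Removing the truncation.** If $\nabla f$ is bounded, then $|\Delta_t|\le(1-h)^t|\Delta_0|+C$.

Now let $f$ be convex with a minimizer. Consider times before $|W_t|$ first exceeds $K^2$, and let $s$ be the scale at the start of the current window. Then $s\circ\Delta_t\simeq s\circ\xi_t-X_t$. Convexity gives

$$\langle G_t,s\circ\xi_t-X_t\rangle\le f(s\circ\xi_t)-\min f\le C(1+|\xi_t|^2). \tag{15}$$

Therefore $|\Delta_{t+1}|_s^2\le(1-h)|\Delta_t|_s^2+ChK^2$. These norms are uniformly equivalent, and a full window contracts the initial value by $(1-h)^N\to0$. So $|\Delta_t|\le CK$ up to and including the exit time.

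In both cases $|W_t|\le CK<K^2$, and no exit occurs. This proves (a) and (b).

**Window identities.** For the first and third claims of (c), sum the increments of $\Delta_t$ and $\Delta_t\Delta_t^\top$ over a window and divide by $Nh$. The boundary terms and the terms of order $h^2$ are negligible.

For the second claim, use

$$\Delta_{t+1}\xi_{t+1}^\top-\Delta_t\xi_t^\top=hPG_t\xi_t^\top-2h\Delta_t\xi_t^\top-\sqrt h\,\Delta_{t+1}(U_t^0)^\top+O(h^2K^C).$$

The times $t<K$ are again negligible. For the others, replace $\Delta_{t+1}$ by $\Delta_{t-K+1}$ in the noise term. After summing and dividing by $Nh$, this costs $O(\sqrt h\,K^C)$. The remaining sum splits into $K$ martingales. Azuma's inequality bounds its contribution by $K^C/\sqrt{Nh}$ w.o.p.

**Noise averages.** The minimizer in (8) satisfies $|w|\le C(1+|\xi|)$. Hence each function in (d) grows at most quadratically, and is locally Lipschitz in $(s,\xi)$ with constant $C(1+|\xi|^2)$.

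Cutting the sum defining $\xi_t$ at lag $K/h$ changes it by less than any power of $h$. After this cut, values more than $2K/h$ steps apart are independent. We may also truncate the functions at $|\xi|=2K$. This changes their means negligibly, because $|\xi_t|\le K$ w.o.p. and $|\xi_t|\le Ch^{-1/2}$ always.

Hoeffding's inequality on residue classes, each with about $Nh/(2K)$ terms, shows that the window averages are within a negligible distance of their means. A polynomial-size net makes this uniform in $s$.

The mean of $\xi_t$ is exactly zero. With $\Phi_k$ in place of $\Phi_K$ for fixed $k$, the central limit theorem for bounded $k$-dependent variables gives the limit law $\mathcal N(0,\Gamma_k/2)$, with convergence of second moments. By (13), we may let $k\to\infty$. Thus $\xi_t$ converges to $\xi$ in law and in second moments, and the means in (d) converge. Equicontinuity gives uniformity in $s$. ∎

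### B.3 Four consequences

We work on the event of Lemma B.2. The window identities below also hold after averaging over all windows.

**Radial slope.** For bounded admissible $s$, parts (a) and (c) give

$$\operatorname{avg}\langle G,s\circ W\rangle\simeq\operatorname{avg}\big(2\langle\Delta,\xi\rangle_s-|\Delta|_s^2\big)\simeq\operatorname{avg}\big(|\xi|_s^2-|W|_s^2\big). \tag{16}$$

**Bounded energy.** If $f$ is convex with a minimizer and $s$ is the window's own scale, part (c) and (15) give

$$\operatorname{avg}|\Delta|_s^2\le\operatorname{avg}f(s\circ\xi_t)-\min f+o(1). \tag{17}$$

So window averages of $|W|^2$ are $O(1)$. The same is immediate when $\nabla f$ is bounded.

**Pair averages.** For times $t<\tau$ in one window, define

$$\mathbb A\,a(t,\tau)=\frac1N\sum_{t<\tau}h(1-h)^{\tau-1-t}a(t,\tau).$$

Both marginals of these weights are within $O(1/(Nh))$ of uniform. Hence $\mathbb A\simeq\operatorname{avg}$ on functions of one time that are bounded by $K^C$. Unrolling the recursion for $\Delta$ gives, for any sequence with $|w_\tau|\le K^C$,

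$$\mathbb A\langle G_t,s\circ w_\tau\rangle\simeq\operatorname{avg}\langle\Delta,w\rangle_s. \tag{18}$$

**Multiplier regret.** For any $u$ in the clipping range, $|u_{t+1}-u|^2\le|u_t-u-\kappa g_t|^2$. Summing over the whole run gives

$$\operatorname{avg}\langle g_t,u_t-u\rangle\le\frac{C}{\kappa T}+\frac\kappa2\operatorname{avg}|g_t|^2\simeq0. \tag{19}$$

The last step uses $|g_t|^2\le K^C/h$ and $p>q>1$. The same bound holds for any subset of the multipliers.

## C PROOFS FOR SECTION 3

**Proof of Theorem 3.1.** In each window, apply (16) with the initial value of $s_t^a$. Parts (b) and (d) of Lemma B.2 then give (4).

If multiplier $a$ is never clipped, telescoping $u_{t,a}$ and $u_{t,a}^2$ gives

$$\operatorname{avg}g_{t,a}\simeq0,\qquad \operatorname{avg}u_{t,a}g_{t,a}\simeq0.$$

Since $u_{t,a}g_{t,a}=\langle\widehat G_t,1_a\circ X_t\rangle$, part (b) shows that the left side of (4) vanishes. For a block multiplier, $g_{t,a}=\langle\widehat G_t,1_a\circ W_t\rangle$. Equation (16) with $s=1_a$ gives (5). ∎

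**The balancing problem (6).** For AdamW, the theorem says that $\operatorname{avg}\sum\sigma_{ij}(\nu^2s_{ij}-X_{ij}^2/s_{ij})\to0$, where the sum runs along any row or any column. The scales are nearly constant on windows, and window averages of $|X|^2$ are bounded. We may therefore replace $s_t$ by $\hat s$.

The resulting equations say that (6) has zero derivative in each $\log r_i$ and $\log c_j$. The function (6) is strictly convex in $(\log s_{ij})$. Positive rank-one matrices form a linear subspace in these coordinates, so $\hat s$ is the unique minimizer.

**Quadratic losses with one scale.** Let $f$ be quadratic with $H\succ0$ and minimizer $\Theta\ne0$, and let all weights share the scale $s$. Use coordinates that are orthonormal for $P^{-1}$ and diagonalize $PH$, with eigenvalues $\mu_k$. In these coordinates, write $\theta_k$ for the target, $v_k=\mathbb E\xi_k^2$ and $x_k=s\mu_k$. Then $(PG)_k=\mu_k(sW_k-\theta_k)$.

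On each window, Lemma B.2 gives, up to $o(1)$,

$$\operatorname{avg}(PG)_k=-\operatorname{avg}W_k,\qquad \operatorname{avg}(PG)_kW_k=v_k-\operatorname{avg}W_k^2.$$

Solving these two linear equations yields

$$\operatorname{avg}W_k=\frac{\mu_k\theta_k}{1+x_k},\qquad \operatorname{avg}W_k^2=\frac{\mu_k^2\theta_k^2}{(1+x_k)^2}+\frac{v_k}{1+x_k}. \tag{20}$$

The window's mean loss and mean multiplier gradient are therefore, up to $o(1)$,

$$\mathcal L(s)=\frac12\sum_k\mu_k\Big[\frac{\theta_k^2}{(1+x_k)^2}+\frac{s^2v_k}{1+x_k}\Big],\qquad F(s)=\sum_k\Big[\frac{v_kx_k}{1+x_k}-\frac{\mu_k^2\theta_k^2}{(1+x_k)^2}\Big]. \tag{21}$$

The function $F$ is continuous and strictly increasing, with $F(0)<0<F(\infty)$. Let $\hat s$ be its zero. If $\hat s$ lies in the clipping range, (19) gives $\operatorname{avg}F(s_t)(s_t-\hat s)\le o(1)$. The averaged quantity is nonnegative, and is bounded away from zero outside each neighborhood of $\hat s$. Hence

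$$\operatorname{avg}|s_t-\hat s|=o_P(1),\qquad \operatorname{avg}f(X_t)=\mathcal L(\hat s)+o_P(1).$$

**Proof of Theorem 3.2.** It remains to estimate $\hat s$. Here $P=b\sqrt n\,I$. We may use Euclidean eigencoordinates in $F=0$, because the change of coordinates multiplies all terms by the same factor. Then $\mu_k=b\sqrt n\,H_k$ and $\sum_kv_k=\nu^2d$. Lemma B.1 gives $v_1\ge b^2H_1/2\gtrsim d$.

At $s=\hat s$,

$$\nu^2d\,x_1\ge\sum_k\frac{v_kx_k}{1+x_k}\ge\frac{\mu_1^2\theta_1^2}{(1+x_1)^2}\gtrsim\frac{nd}{(1+x_1)^2}.$$

So $x_1\gtrsim1$, and consequently $\sum_kv_kx_k/(1+x_k)\asymp d$.

Define $m$ by $m^\alpha=\hat s\,d\sqrt n$. Then $x_k\asymp(m/k)^\alpha$ and $m\gtrsim1$. Multiplying $F(\hat s)=0$ by $\hat s^2d$ gives

$$(\hat sd)^2\asymp\sum_{k\le d}k^{\alpha-\ell-1}\min\{1,(m/k)^{2\alpha}\}\asymp\min\{d,m\}^{(\alpha-\ell)_+}.$$

This proves the claim for $\ell>\alpha$. For $\ell<\alpha$, it says that $m^{2\alpha}\asymp n\min\{d,m\}^{\alpha-\ell}$. If $m\le d$, then $m\asymp n^{1/(\alpha+\ell)}$. If $m>d$, then $d\lesssim n^{1/(\alpha+\ell)}$. In both cases, $\min\{d,m\}\asymp\min\{d,n^{1/(\alpha+\ell)}\}$. ∎

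## D PROOFS FOR SECTION 4

Relations in this appendix hold on the event of Lemma B.2, up to additive $o(1)$ terms.

### D.1 Proof of Theorem 4.1

Let $w_\tau$ attain the minimum in $j(s,\xi_\tau)$, so that $|w_\tau|\le CK$. For each pair $t<\tau$, convexity gives

$$f(X_t)\le f(s\circ w_\tau)+\langle G_t,X_t\rangle-\langle G_t,s\circ w_\tau\rangle.$$

Apply $\mathbb A$, use (18), and average over windows:

$$\operatorname{avg}f(X)\le\operatorname{avg}\big[f(s\circ w)+\langle G,X\rangle-\langle\Delta,w\rangle_s\big].$$

Now apply (19) with the comparator $s/2$. Lemma B.2(b) removes the noise, and (16) gives

$$\operatorname{avg}\langle G,X\rangle\le\tfrac12\operatorname{avg}\langle G,s\circ W\rangle=\operatorname{avg}\big[\langle\Delta,\xi\rangle_s-\tfrac12|\Delta|_s^2\big].$$

Combining the two displays and completing the square,

$$\begin{aligned}\operatorname{avg}f(X)&\le\operatorname{avg}\big[f(s\circ w)+\langle\Delta,\xi-w\rangle_s-\tfrac12|\Delta|_s^2\big]\\&\le\operatorname{avg}\big[f(s\circ w)+\tfrac12|w-\xi|_s^2\big]=J(s).\end{aligned}$$

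The last step is Lemma B.2(d).

For row–column multipliers, apply (19) to the row multipliers only, with comparator $r/2$. This gives $\operatorname{avg}\langle G,X\rangle\le\frac12\operatorname{avg}\langle G,(rc_t^\top)\circ W\rangle$. In each window, take $s=rc^\top$ with the window's initial value of $c$. The rest of the proof is unchanged, because Lemma B.2(d) is uniform in $s$. ∎

### D.2 Proof of Theorem 4.2

Convexity and (10) imply

$$\langle\nabla f(X),Y-Y'\rangle\le\Lambda\big(f(X)+f(Y)+f(Y')\big). \tag{22}$$

Consider a window of any run, with its own scale $s$. Choosing $w=W_t$ in (8) gives

$$J(s)\le\operatorname{avg}f(X)+\tfrac12\operatorname{avg}|\Delta|_s^2. \tag{23}$$

Substituting $\xi\simeq W+\Delta$ in (16) gives $\operatorname{avg}\langle G,X\rangle=\operatorname{avg}(2\langle\Delta,W\rangle_s+|\Delta|_s^2)$. By (18),

$$\operatorname{avg}|\Delta|_s^2=\mathbb A\langle G_t,X_t-2X_\tau\rangle. \tag{24}$$

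From now on, $\operatorname{avg}$ and $\mathbb A$ also include the average over windows.

**Upper bound.** Fix an integer $I$. For $0\le i\le I$, consider the run frozen at $2^{-i}s$. Let $L_i$, $\bar X_i$ and $\bar G_i$ be its average loss, effective weights and gradient. Jensen's inequality gives $f(\bar X_i)\le L_i$.

Lemma B.2 gives $\operatorname{avg}PG\simeq-\operatorname{avg}W$ in each run. So for every vector with $|z|\le K^C$,

$$\langle\bar X_i,z\rangle_{1/s}\simeq-2^{-i}\langle\bar G_i,z\rangle. \tag{25}$$

For run $0$, rewrite (24) and apply (22) twice:

$$\begin{aligned}\operatorname{avg}|\Delta|_s^2&=\mathbb A\langle G_t,X_t-X_\tau\rangle+\mathbb A\langle G_t,\bar X_0-X_\tau\rangle-\langle\bar G_0,\bar X_0\rangle\\&\le6\Lambda L_0+|\bar X_0|^2_{1/s}.\end{aligned}$$

We bound the last term by comparing consecutive runs. Apply (25) to runs $i$ and $i+1$ with $z=\bar X_i-\bar X_{i+1}$, and then use (22):

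$$\begin{aligned}|\bar X_i|^2_{1/s}-|\bar X_{i+1}|^2_{1/s}&=2^{-i}\big\langle\bar G_i+\tfrac12\bar G_{i+1},\ \bar X_{i+1}-\bar X_i\big\rangle\\&\le2^{-i}\Lambda\big(\tfrac52L_i+2L_{i+1}\big).\end{aligned}$$

For the last run, Jensen's inequality and (17) give

$$|\bar X_I|^2_{1/s}\le2^{-I}\operatorname{avg}|\Delta|^2_{2^{-I}s}\le2^{-I}\operatorname{avg}f(2^{-I}s\circ\xi_t)\le C2^{-I},$$

where $C$ does not depend on $I$. Summing over $i<I$ and substituting in (23),

$$J(s)\le\Big(1+\tfrac{17}4\Lambda\Big)L_0+\tfrac{13}4\Lambda\sum_{i=1}^I2^{-i}L_i+C2^{-I}.$$

All losses are nonnegative, so we may extend the sum to infinity. Since $I$ is arbitrary, Theorem 4.1 proves (i).

**Lower bound.** If no multiplier is clipped from above, then $u_{t+1}\ge u_t-\kappa g_t$ entrywise. The right side is positive for small $h$, by (14). Squaring and telescoping gives $\operatorname{avg}\langle g_t,u_t\rangle\ge-C/(\kappa T)$. By Lemma B.2(b), $\operatorname{avg}\langle G,X\rangle\ge0$.

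Equations (24) and (22) now give

$$\operatorname{avg}|\Delta_t|_{s_t}^2=2\,\mathbb A\langle G_t,X_t-X_\tau\rangle-\operatorname{avg}\langle G,X\rangle\le6\Lambda L_{\rm learned}.$$

Averaging (23) over windows yields $J^*\le(1+3\Lambda)L_{\rm learned}$. ∎

### D.3 Proof of Proposition 4.3

For a common scale $s$, formula (21) in the original coordinates becomes

$$\mathcal L(s)=\frac12\sum_k\Big[\frac{H_k\theta_k^2}{(1+x_k)^2}+\frac{\nu^2}{b^2n}\frac{x_k^2}{1+x_k}\Big],\qquad x_k=sb\sqrt{nH_k}. \tag{26}$$

**Part (i).** Apply (9) to the target truncated after $m=\lceil n^{1/(1+\ell)}\rceil$ coordinates:

$$J^*\le\frac12\sum_{k>m}k^{-1-\ell}+\frac{\nu}{b\sqrt n}\sum_{k\le m}k^{-(1+\ell)/2}\lesssim n^{-\ell/(1+\ell)}.$$

For a sufficiently wide clipping range, Theorem 4.1 gives the upper bound.

For the lower bound, put $m'=n^{1/(\ell+\alpha/2)}\le n$, and note that $x_k=x_1k^{-\alpha/2}$. If $x_1\ge(m')^{\alpha/2}$, the noise term for $k=1$ in (26) is at least a constant times $(m')^{\alpha/2}/n=(m')^{-\ell}$. Otherwise $x_k\le1$ for $m'\le k\le d$. Since $d\ge3m'$, the bias terms then sum to at least a constant times $(m')^{-\ell}$.

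**Part (ii).** The equation $F(\hat s)=0$ reads $x(1+x)=b^2n/\nu^2$. So $x\asymp\sqrt n$, and (26) gives $\mathcal L(\hat s)\asymp n^{-1/2}$. By (20), the fluctuating share of $\operatorname{avg}W^2=\nu^2$ is $1/(1+x)$, which tends to zero as $n$ grows. The fixed scale with $x=n^{1/3}$ has loss $O(n^{-2/3})$. ∎
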